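# Technical Note—Learning a Rate-Optimal Allocation Can Be Better Than Knowing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ryzhov (2023) found the static sampling allocation that minimizes, in the large deviations sense, the probability that a linear regression model misorders two covariate vectors. The allocation depends on the unknown coefficients, and their algorithm replaces these by the latest least squares estimate. We compute the exact rate exponent of that algorithm for every dimension $d\ge2$, every noise level, and every sufficiently small error tolerance $\delta$. At every coefficient vector, the exponent is strictly *larger* than that of the optimal static allocation built from the true coefficients. For a derandomized version of the algorithm, we obtain the exponent for all $\delta$ and show that it exceeds the static optimum if and only if $\delta^2<1/d$. With new sampling proportions, this version comes within a factor $1+2\delta^2/(d-1)$ of the best exponent that any sequential procedure can guarantee.

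**Keywords:** optimal learning • sequential allocation • recursive least squares • large deviations

## 1. Introduction

Suppose that we observe responses

$$y_m=\beta^\top x_m+\varepsilon_m,\qquad m=1,2,\dots,\tag{1}$$

at unit vectors $x_m\in\mathbb R^d$ of our choosing. Here $d\ge2$, the residuals are independent $\mathcal N(0,\sigma^2)$ variables, and the unknown $\beta$ is scaled to have unit length. The least squares estimator $b_n$ will be used to rank covariate vectors by their expected responses. Given a tolerance $\delta\in(0,1)$, an *error* occurs if $b_n^\top v\le0$ for some unit vector $v$ with $\beta^\top v\ge\delta$. The *rate exponent* of a sampling rule is the limit of $-n^{-1}\log P(\text{error})$.

Zhou and Ryzhov (2023) maximized this exponent over static designs. Their solution samples an orthonormal basis containing $\beta$. It assigns a proportion $p^*$ of the budget to $\beta$ and a proportion $q^*$ to each remaining vector, where

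$$q^*=\frac1{d-1+\tau},\qquad p^*=\tau q^*,\qquad \tau=\sqrt{\frac{(d-1)\delta^2}{1-\delta^2}}.\tag{2}$$

Writing $s=1/(2\sigma^2)$, the resulting exponent is $sR^*$, with

$$R^*=\frac{\delta^2}{\delta^2/p^*+(1-\delta^2)/q^*}=\frac{\delta^2}{\big(\delta+\sqrt{(d-1)(1-\delta^2)}\big)^2}.\tag{3}$$

Their "LD-optimal" algorithm rebuilds the basis around the current estimate after every observation. In their experiments, it ran ahead of an "Oracle" method that was given the true $\beta$. They attributed this to an initial transient; Chen et al. (2006) had reported a similar empirical effect in ranking and selection. However, (3) says nothing about the sequential algorithm. What is its rate exponent, and can its advantage over the Oracle persist in the limit?

The literature on ranking and selection suggests that it cannot. There, optimal static allocations go back to Glynn and Juneja (2004), and learning them is costly. Wu and Zhou (2018) proved that several plug-in rules have exponent zero. Li and Wan (2026) showed that, in many distributional settings, this is true of *every* consistent rule that converges to the optimal allocation; they recover positive exponents by mixing in uniform sampling. Degenne (2023) and Goldberger (2026) showed that, in general, no procedure matches the static optimum on all instances. On the positive side, Komiyama et al. (2022) characterized minimax exponents through a sequence of games, and Wang et al. (2023) and Imbens et al. (2025) derived large deviations guarantees for elimination procedures. For linear models, Maiti et al. (2026) compared the orders of adaptive and nonadaptive sample complexities. We are not aware of an exact positive exponent for any fully sequential plug-in rule whose target allocation varies with the unknown parameter.

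In this paper, we show that the exponent of the LD-optimal algorithm is exactly

$$-\log\big(1-q^*+q^*e^{-s\delta^2}\big)\tag{4}$$

under an explicit condition that holds for all small $\delta$. For small $\delta$, (4) is strictly greater than $sR^*$. Thus the algorithm, without any pilot stage or forced exploration, outperforms the allocation that it is trying to learn. If its random choice of basis vector is replaced by a simple balancing rule, the exponent is $sq^*\delta^2$ for every $\delta$, which exceeds $sR^*$ precisely when $\delta^2<1/d$. Our results cover arbitrary proportions, and show that a sequential rule should give the estimated direction a share of order $\delta^2$, rather than the order $\delta$ prescribed by (2).

The reason is geometric. The closest erroneous estimates $\lambda$ to $\beta$ satisfy $\lambda-\beta\perp\lambda$. This displacement has a component along $\beta$, the direction that the Oracle rarely samples. A sequential rule that has been misled toward $\lambda$ neglects $\lambda$ instead, so the whole displacement lies in directions that it samples heavily. The main work is to exclude paths on which the estimate stays elsewhere and reaches $\lambda$ only at the end. We do this with a finite-sample likelihood ratio bound that charges such paths for the movement of the estimate.

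## 2. Large Deviations in Sequential Least Squares

### 2.1. Sampling Rules and Error Events

Fix $b_0\in\mathbb R^d$ and a positive definite $G_0$, and write $\|z\|_G^2=z^\top Gz$. The recursive least squares estimator $b_n$ minimizes

$$L_n(\lambda)=\|\lambda-b_0\|_{G_0}^2+\sum_{m=1}^n(y_m-\lambda^\top x_m)^2.$$

Let $G_n=G_0+\sum_{m\le n}x_mx_m^\top$. The normal equations imply that, for any $\lambda$,

$$\sum_{m=1}^nx_m(y_m-\lambda^\top x_m)=G_n(b_n-\lambda)+G_0(\lambda-b_0).\tag{5}$$

Fix a basis $\xi_1,\dots,\xi_d$. At stage $m$, let $(\zeta_{m,1},\dots,\zeta_{m,d})$ be the Gram–Schmidt orthonormalization of $(b_{m-1},\xi_1,\dots,\xi_d)$, discarding any vector in the span of its predecessors. Then $\zeta_{m,i}^\top b_{m-1}=0$ for $i\ge2$. We choose an index $i_m$ and sample $x_m=\zeta_{m,i_m}$.

Let $p,q>0$ satisfy $p+(d-1)q=1$, and set $p_1=p$ and $p_i=q$ for $i\ge2$. Define

$$U_n=\sum_{m\le n:\,i_m=1}x_mx_m^\top,\qquad W_n=\sum_{m\le n:\,i_m\ge2}x_mx_m^\top,\qquad D_n=\frac{U_n}p+\frac{W_n}q-nI.$$

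We study two rules.

- The *randomized rule* sets $i_m=i$ with probability $p_i$, independently of the past. With the proportions (2), this is the LD-optimal algorithm. All probabilities below include this randomization.
- The *balanced rule* takes the smallest $i$ that minimizes $\zeta_{m,i}^\top D_{m-1}\zeta_{m,i}/p_i$.

The second rule uses the approachability idea of Blackwell (1956). The possible increments of $D_m$ are $X_i=\zeta_{m,i}\zeta_{m,i}^\top/p_i-I$, and $\sum_ip_iX_i=0$. The chosen increment therefore satisfies $\operatorname{tr}(D_{m-1}X_{i_m})\le0$, so that $\|D_m\|_F^2\le\|D_{m-1}\|_F^2+\|X_{i_m}\|_F^2$. Thus, on every sample path of the balanced rule,

$$\|D_n\|_F\le C\sqrt n.\tag{6}$$

Here and below, $n\ge2$, and $C$ denotes a constant that may change between occurrences. It never depends on $n$, the sample path, or the vectors $\lambda,\mu$ introduced later.

The error event is $\{b_n\in E_\delta\}$, where $E_\delta$ consists of the origin and all vectors making an angle of at least $\arcsin\delta$ with $\beta$. For $\lambda\in E_\delta$, we write $\Delta=\lambda-\beta$, so that $\|\Delta\|\ge\delta$. If $\|\Delta\|<1$, then $\|\lambda\|<2$ and $\lambda^\top\beta>0$. In that case there are orthonormal vectors $u,v$ with

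$$\lambda=ru,\qquad\beta=u\cos\phi+v\sin\phi,\qquad r>0,\quad\arcsin\delta\le\phi<\pi/2.\tag{7}$$

### 2.2. Bounds on the Error Probability

Let $h_m=x_m^\top G_{m-1}^{-1}x_m$. We will use the identities

$$L_n(\lambda)=L_n(b_n)+\|\lambda-b_n\|_{G_n}^2,\qquad L_n(b_n)=\sum_{m=1}^n\frac{(y_m-b_{m-1}^\top x_m)^2}{1+h_m}.\tag{8}$$

The second is known from online ridge regression (Azoury and Warmuth 2001, Zhdanov and Kalnishkan 2013). It follows by induction, since its $m$th term is the minimum of $\|\lambda-b_{m-1}\|^2_{G_{m-1}}+(y_m-\lambda^\top x_m)^2$. Moreover, $\prod_{m\le n}(1+h_m)=\det G_n/\det G_0$ and $h_m\le\|G_0^{-1}\|$, whence

$$\sum_{m=1}^nh_m\le C\log n.\tag{9}$$

The following bound is our main tool. It holds for both rules.

**Lemma 1.** *Fix $\gamma\in[0,1)$. For any $\|\lambda\|\le n$ and $\|\mu\|\le2$, there is a law $\tilde P$ of the first $n$ stages, differing from $P$ only in the conditional distributions of the responses, such that*

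$$\log\frac{dP}{d\tilde P}\le-s\Psi_n+C(1+\gamma\|\lambda\|^2)\log n\qquad\text{on }\{\|b_n-\lambda\|\le n^{-2}\},$$

*where $\Delta=\lambda-\beta$ and*

$$\Psi_n=\Delta^\top(U_n+W_n)\Delta+\gamma(1-\gamma)\lambda^\top W_n\lambda-2\gamma\mu^\top W_n\lambda-\mu^\top\Big(W_n+\frac{U_n}{1-\gamma}\Big)\mu.\tag{10}$$

**Proof.** Put $w_m=y_m-\lambda^\top x_m$, $a_m=(b_{m-1}-\lambda)^\top x_m$, $\mu_m=\mu^\top x_m$, and $g_m=\gamma/(1+h_m)$. Define

$$T_m(w;g)=(1-\gamma)w^2+g(w-a_m)^2+2\mu_mw.$$

By (8), we have $\sum_mg_m(w_m-a_m)^2=\gamma L_n(b_n)\le\gamma L_n(\lambda)$. Since $\varepsilon_m=w_m+\Delta^\top x_m$, it follows that

$$\sum_m\big[\varepsilon_m^2-T_m(w_m;g_m)-(\Delta^\top x_m)^2\big]\ge2(\Delta-\mu)^\top\sum_mx_mw_m-\gamma\|\lambda-b_0\|^2_{G_0}.\tag{11}$$

Substitute (5) on the right. On the stated event, $|(\Delta-\mu)^\top G_n(b_n-\lambda)|\le C$. With $z=\lambda-b_0$, the remaining terms equal

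$$(2-\gamma)\|z\|_{G_0}^2+2(b_0-\beta-\mu)^\top G_0z\ge-\|b_0-\beta-\mu\|_{G_0}^2.$$

Thus the left side of (11) is at least $-C$.

Now complete the square to write $T_m(w;g_m)=k_m(w-\hat w_m)^2+c_m$, where

$$k_m=1-\gamma+g_m\ge\frac1{1+h_m},\qquad\hat w_m=\frac{g_ma_m-\mu_m}{k_m}.$$

These quantities are known before $y_m$ is observed. Let $\tilde P$ give $w_m$ the conditional distribution $\mathcal N(\hat w_m,\sigma^2/k_m)$. By (9) and (11),

$$\begin{aligned}\log\frac{dP}{d\tilde P}&=\sum_m\Big[-\tfrac12\log k_m-s\varepsilon_m^2+sT_m(w_m;g_m)-sc_m\Big]\\&\le C\log n-s\sum_m\big[(\Delta^\top x_m)^2+c_m\big].\end{aligned}\tag{12}$$

It remains to bound $c_m$. If $i_m=1$, dropping the middle term of $T_m$ gives $c_m\ge-\mu_m^2/(1-\gamma)$. If $i_m\ge2$, then $x_m\perp b_{m-1}$, so $a_m=-\lambda^\top x_m$ and

$$|\hat w_m-a_m|=\frac{|(1-\gamma)a_m+\mu_m|}{k_m}\le\|\lambda\|+\frac2{1-\gamma}.$$

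Using $\gamma-g_m\le\gamma h_m$ and $\min_wT_m(w;\gamma)=\gamma a_m^2-(\gamma a_m-\mu_m)^2$, we obtain

$$\begin{aligned}c_m&=T_m(\hat w_m;\gamma)-(\gamma-g_m)(\hat w_m-a_m)^2\\&\ge\gamma(1-\gamma)(\lambda^\top x_m)^2-2\gamma\mu_m\lambda^\top x_m-\mu_m^2-C\gamma(1+\|\lambda\|^2)h_m.\end{aligned}$$

Insert both bounds into (12) and apply (9). Q.E.D.

The first term of (10) is the cost of reaching $\lambda$ under a static design. The other terms account for the movement of the estimate. For example, with $\mu=0$ and $\gamma=1/2$ they equal $\lambda^\top W_n\lambda/4$, which vanishes if every basis was aligned with $\lambda$. The factor $1/4$ parallels the result of Hassibi and Kailath (2001) that the filtered errors of recursive least squares have at most four times the energy of the disturbances.

To apply Lemma 1, let $\mathcal M_n$ be a maximal $n^{-2}$-separated subset of $E_\delta\cap\{\|\lambda\|\le n\}$. It has at most $(1+2n^3)^d$ elements. By (8), $\|b_n-\beta\|_{G_0}^2\le L_n(\beta)\le C+\sum_{m\le n}\varepsilon_m^2$, so a chi-squared tail bound gives $P(\|b_n\|>n)\le Ce^{-n^2/C}$. Hence,

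$$P(b_n\in E_\delta)\le Ce^{-n^2/C}+n^C\max_{\lambda\in\mathcal M_n}P(\|b_n-\lambda\|\le n^{-2}).\tag{13}$$

For bounds in the opposite direction, we use a standard change of measure (see Kaufmann et al. 2016). Define

$$\psi(t)=1-e^{-st}.$$

**Lemma 2.** *Let $\lambda$ be in the interior of $E_\delta$. Suppose that there are constants $t_1,\dots,t_d$ such that $(\Delta^\top\zeta_{m,i})^2\to t_i$ whenever $b_m\to\lambda$. Under the randomized rule,*

$$P(b_n\in E_\delta)\ge\Big(1-\sum_ip_i\psi(t_i)\Big)^ne^{-o(n)}.$$

*This bound also holds if a fixed orthonormal basis is used at every stage. If $t_j$ is the only nonzero limit, then $P(b_n\in E_\delta)\ge e^{-nsp_jt_j-o(n)}$ under the balanced rule.*

**Proof.** Let $P'$ replace $\beta$ by $\lambda$ in (1). For the randomized rule, let $P'$ also replace $p_i$ by $p_i'=p_ie^{-st_i}/\sum_lp_le^{-st_l}$. For the balanced rule, put $p_i'=p_i$.

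Almost surely under $P'$, we have $\sum_{m\le n}x_mx_m^\top/p'_{i_m}=nI+o(n)$, by the martingale strong law or by (6). Hence the smallest eigenvalue of $G_n$ grows linearly. The left side of (5) is $o(n)$ by the same strong law, so $b_n\to\lambda$ and $P'(b_n\in E_\delta)\to1$. The data processing inequality gives

$$P'(b_n\in E_\delta)\log\frac1{P(b_n\in E_\delta)}\le\log2+n\sum_ip_i'\log\frac{p_i'}{p_i}+s\,\mathbb E'\sum_{m\le n}(\Delta^\top x_m)^2.$$

For the randomized rule, the right side divided by $n$ tends to

$$\sum_ip_i'\big[\log(p_i'/p_i)+st_i\big]=-\log\sum_ip_ie^{-st_i}.$$

This argument does not depend on how the basis is constructed.

For the balanced rule, (6) gives $\sum_{m\le n}(\Delta^\top x_m)^2/p_{i_m}=n\|\Delta\|^2+o(n)$. The terms with $i_m\ne j$ contribute $o(n)$, and $\|\Delta\|^2=t_j$. By bounded convergence, the right side divided by $n$ tends to $sp_jt_j$. Q.E.D.

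Two choices of $\lambda$ will be needed.

**Choice A.** Take $\phi\in(\arcsin\delta,\pi/2)$. Let $u$ be a unit vector at angle $\phi$ from $\beta$ that lies in a plane containing $\beta$ and $\xi_1$ and is not parallel to $\xi_1$. Set $\lambda=u\cos\phi$, so that $\Delta=-v\sin\phi$ in the notation of (7). If $b_m\to\lambda$, then $\zeta_{m,2}$ tends to the normalized projection of $\xi_1$ onto $u^\perp$, which is $\pm v$. The only nonzero limit is $t_2=\sin^2\phi$, and it can be made arbitrarily close to $\delta^2$.

**Choice B.** Take $\lambda=-\epsilon\beta$ with $\epsilon>0$. If $b_m\to\lambda$, then $\zeta_{m,1}\to-\beta$. The only nonzero limit is $t_1=(1+\epsilon)^2$, and it can be made arbitrarily close to $1$.

## 3. Solving for the Rate Exponents

### 3.1. The Randomized Rule

For this rule we bound (10) one stage at a time. The next inequality holds regardless of where the current estimate points.

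**Lemma 3.** *Let $\lambda\in E_\delta$ with $\|\Delta\|<1$, and let $\zeta$ be a unit vector. Define*

$$t=(\Delta^\top\zeta)^2,\qquad t'=\|\Delta\|^2-t+\tfrac14\big(\|\lambda\|^2-(\lambda^\top\zeta)^2\big).$$

*Then $5t+t'/\delta^2\ge1$.*

**Proof.** Use (7), and put $z=r-\cos\phi$ and $\kappa=(u^\top\zeta)^2$. Then $\Delta=zu-v\sin\phi$ and $(v^\top\zeta)^2\le1-\kappa$. Since $z^2+r^2/4\ge(r-z)^2/5$, we have

$$t+t'-\sin^2\phi=z^2+\frac{r^2}4(1-\kappa)\ge z^2\kappa+\frac{\cos^2\phi}5(1-\kappa).$$

By the Cauchy–Schwarz inequality,

$$t\le\big(|z|\sqrt\kappa+\sin\phi\,\sqrt{1-\kappa}\big)^2\le(1+5\tan^2\phi)(t+t'-\sin^2\phi).$$

Rearranging yields

$$\frac{5t}{1+4\sin^2\phi}+\frac{t'}{\sin^2\phi}\ge1.$$

The result follows because $t,t'\ge0$ and $\sin\phi\ge\delta$. Q.E.D.

**Theorem 1.** *Let $\rho(t)=\min\{q\psi(\delta^2),\,p\psi(t)\}$. Under the randomized rule, for every unit $\beta$,*

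$$\big(1-\rho(1)\big)^ne^{-o(n)}\le P(b_n\in E_\delta)\le n^C\big(1-\rho(1/5)\big)^n.$$

*In particular, if*

$$p\,\psi(1/5)\ge q\,\psi(\delta^2),\tag{14}$$

*then the rate exponent exists and equals $-\log(1-q+qe^{-s\delta^2})$.*

**Proof.** The lower bound follows from Lemma 2 with Choices A and B.

For the upper bound, fix $\lambda\in\mathcal M_n$ and apply Lemma 1 with $\mu=0$. Take $\gamma=1/2$ if $\|\Delta\|<1$ and $\gamma=0$ otherwise, so that $\gamma\|\lambda\|^2\le2$. Then $\Psi_n=\sum_mt_{m,i_m}$, where

$$t_{m,1}=(\Delta^\top\zeta_{m,1})^2,\qquad t_{m,i}=(\Delta^\top\zeta_{m,i})^2+\gamma(1-\gamma)(\lambda^\top\zeta_{m,i})^2\quad(i\ge2).$$

Fix $m$, and let $t=t_{m,1}$ and $t'=\sum_{i\ge2}t_{m,i}$. We have $5t+t'/\delta^2\ge1$. This is Lemma 3 when $\|\Delta\|<1$, and otherwise it follows from $t+t'=\|\Delta\|^2\ge1$.

The function $\psi$ is increasing and concave with $\psi(0)=0$, hence also subadditive. Therefore,

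$$\begin{aligned}\sum_ip_i\psi(t_{m,i})&\ge p\psi(t)+q\psi(t')\\&\ge p\psi(1/5)\min\{1,5t\}+q\psi(\delta^2)\min\{1,t'/\delta^2\}\ge\rho(1/5).\end{aligned}$$

The $t_{m,i}$ are determined by the first $m-1$ stages, and $i_m$ still has probabilities $p_i$ under $\tilde P$. Successive conditioning gives $\tilde{\mathbb E}e^{-s\Psi_n}\le(1-\rho(1/5))^n$. By Lemma 1,

$$P(\|b_n-\lambda\|\le n^{-2})\le n^C\big(1-\rho(1/5)\big)^n,$$

and (13) gives the upper bound. Finally, (14) implies $\rho(1/5)=\rho(1)=q\psi(\delta^2)$. Q.E.D.

### 3.2. The Balanced Rule

Under (6), the matrices $U_n$ and $W_n$ nearly determine each other. This allows us to optimize (10) over $\mu$, which leads to the following matrix inequality.

**Lemma 4.** *Let $p<q$ and $A=qI-(q-p)Z$, where $Z$ is positive semidefinite with unit trace. If $\lambda\in E_\delta$ and $\|\Delta\|<1$, then*

$$F(\lambda,A):=\Delta^\top A\Delta+\frac1q\lambda^\top A(A-pI)\lambda\ \ge\ \min\{q\delta^2,\,p/2\}.$$

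**Proof.** Note that $pI\preceq A\preceq qI$. Use (7), and set

$$\alpha=u^\top Au,\quad\eta=u^\top Av,\quad k=u^\top A\beta,\quad\ell=\beta^\top A\beta,\quad\omega=\frac{\alpha^2+\eta^2-p\alpha}q.$$

We have $\alpha,\ell\ge p$ and $\omega\ge0$. Because $\|Au\|^2\ge\alpha^2+\eta^2$,

$$F(\lambda,A)\ge(\alpha+\omega)r^2-2kr+\ell\ge\frac{\omega\ell+(\alpha\ell-k^2)}{\alpha+\omega}.\tag{15}$$

The Cauchy–Schwarz inequality gives $\alpha\ell-k^2\ge0$. So if $\omega\ge\alpha$, the last expression in (15) is at least $p/2$.

Suppose now that $\omega<\alpha$. From $u^\top Zu+v^\top Zv\le1$, we get $v^\top Av\ge p+q-\alpha$. Consequently,

$$\alpha\ell-k^2=\sin^2\phi\,(\alpha\,v^\top Av-\eta^2)\ge q\delta^2(\alpha-\omega).$$

Substituting into (15),

$$F(\lambda,A)\ge\frac{2\omega}{\alpha+\omega}\cdot\frac p2+\frac{\alpha-\omega}{\alpha+\omega}\cdot q\delta^2,$$

which is a convex combination of $p/2$ and $q\delta^2$. Q.E.D.

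**Theorem 2.** *Let $R_+=\min\{q\delta^2,p\}$. Let $R_-=\min\{q\delta^2,p/2\}$ if $p<q$, and $R_-=q\delta^2$ otherwise. Under the balanced rule, for every unit $\beta$,*

$$e^{-nsR_+-o(n)}\le P(b_n\in E_\delta)\le e^{-nsR_-+C\sqrt n}.$$

*In particular, if*

$$p\ge q\min\{1,\,2\delta^2\},\tag{16}$$

*then the rate exponent exists and equals $sq\delta^2$.*

**Proof.** The lower bound again follows from Lemma 2 with Choices A and B. By (13), it remains to show that, for large $n$ and every $\lambda\in\mathcal M_n$,

$$P(\|b_n-\lambda\|\le n^{-2})\le e^{-nsR_-+C\sqrt n}.\tag{17}$$

First take $\gamma=0$ and $\mu=0$. Since $U_n+W_n\succeq\min\{p,q\}(nI+D_n)$, we have

$$\Psi_n\ge\min\{p,q\}(n-C\sqrt n)\|\Delta\|^2$$

on every path. Lemma 1 then gives (17) if $p\ge q$ or $\|\Delta\|\ge1$.

Now let $p<q$ and $\|\Delta\|<1$, and take $\gamma=1-p/q$. Since

$$\operatorname{tr}D_n=(\operatorname{tr}U_n-np)(1/p-1/q),$$

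(6) implies $\operatorname{tr}U_n=np+O(\sqrt n)$. Put $Z=U_n/\operatorname{tr}U_n$ and $A=qI-(q-p)Z$. Then $U_n=npZ+O(\sqrt n)$ and $W_n=nq(I-Z)+O(\sqrt n)$, uniformly over sample paths. Thus, up to errors of order $\sqrt n$, the matrices

$$U_n+W_n,\qquad\gamma W_n,\qquad W_n+U_n/(1-\gamma)$$

equal $nA$, $n(A-pI)$, and $nqI$, respectively. For $\|\mu\|\le2$, (10) becomes

$$\begin{aligned}\frac{\Psi_n}n&=\Delta^\top A\Delta+\frac pq\lambda^\top(A-pI)\lambda-2\mu^\top(A-pI)\lambda-q\|\mu\|^2+O(n^{-1/2})\\&=F(\lambda,A)-q\|\mu-\mu^*\|^2+O(n^{-1/2}),\end{aligned}$$

where $\mu^*=-(A-pI)\lambda/q$.

The vector $\mu^*$ is random, but $\|\mu^*\|\le\|\lambda\|<2$. Cover the ball of radius $2$ by at most $Cn^d$ balls of radius $1/n$ with fixed centers in that ball. For each center $\mu$, Lemma 4 gives $\Psi_n\ge nR_--C\sqrt n$ on the event $\{\|\mu^*-\mu\|\le1/n\}$. By Lemma 1,

$$P\big(\|b_n-\lambda\|\le n^{-2},\ \|\mu^*-\mu\|\le1/n\big)\le e^{-nsR_-+C\sqrt n}.$$

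Summing over the centers proves (17). Under (16), $R_-=R_+=q\delta^2$. Q.E.D.

Neither condition can be omitted. By the lower bounds, the formula in Theorem 1 fails when $p\psi(1)<q\psi(\delta^2)$, and the formula in Theorem 2 fails when $p<q\delta^2$. The thresholds on $p/q$ in (14) and (16) are therefore sharp up to factors of $5$ and $2$, respectively.

## 4. Comparison with Benchmarks and Practical Implications

Section 4.1 compares the sequential rules with static designs that know $\beta$. Section 4.2 revisits the choice of proportions.

### 4.1. Oracle Allocations

Call a design *static* if its covariates are independent of the residuals and $n^{-1}\sum_{m\le n}x_mx_m^\top$ converges almost surely to a fixed positive definite matrix $A$. The design may depend on $\beta$, but the ranking is still based on $b_n$. For completeness, we give a short verification that the rate of Zhou and Ryzhov (2023) bounds all such designs.

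**Proposition 1.** *Every static design satisfies $P(b_n\in E_\delta)\ge e^{-nsR^*-o(n)}$.*

**Proof.** Complete $\beta$ to an orthonormal basis $(\beta,e_2,\dots,e_d)$. Let $\Sigma$ be the average of $vv^\top$ over the $2(d-1)$ vectors $v=\delta\beta\pm\sqrt{1-\delta^2}\,e_i$. Its eigenvalues are $\delta^2$ and, with multiplicity $d-1$, $(1-\delta^2)/(d-1)$. Since $\operatorname{tr}A=1$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(A^{-1}\Sigma)\ge(\operatorname{tr}\Sigma^{1/2})^2=\delta^2/R^*.$$

Thus one of these vectors has $v^\top A^{-1}v\ge\delta^2/R^*$. Given the covariates, $b_n^\top v$ is normal, with mean tending to $\delta$ and variance asymptotic to $\sigma^2v^\top A^{-1}v/n$. For any $\epsilon>0$, the conditional probability of $\{b_n^\top v\le0\}$ therefore exceeds $e^{-n(sR^*+\epsilon)}$ with probability tending to one. Q.E.D.

The Oracle method is the static design that draws independently from $(\beta,e_2,\dots,e_d)$ with the probabilities (2).

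**Corollary 1.** *Use the proportions (2), and let $\beta$ be any unit vector.*

*(a) For every $\delta\in(0,1)$, the balanced rule has exponent $sq^*\delta^2$. This is greater than, equal to, or less than $sR^*$ according as $\delta^2$ is less than, equal to, or greater than $1/d$.*

*(b) There is $\delta_0>0$, depending only on $d$ and $\sigma$, such that for $\delta<\delta_0$ the LD-optimal algorithm has exponent (4), and this exponent is strictly greater than $sR^*$.*

*(c) If $\psi(\delta^2)/\psi(1/5)\le\tau\le e^{-s\delta^2}$, then the LD-optimal algorithm has exponent (4), and the ratio of its error probability to that of the Oracle method tends to zero exponentially fast.*

**Proof.** (a) Since $2\delta\sqrt{1-\delta^2}\le1$, we have $\tau\ge2\delta^2$, so (16) holds. By (3),

$$\frac{q^*\delta^2}{R^*}=1+\delta^2\Big(\frac1\tau-1\Big).\tag{18}$$

The sign of $1-\tau$ is the sign of $1-d\delta^2$.

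(b) As $\delta\to0$, we have $\tau\sim\delta\sqrt{d-1}$, whereas $\psi(\delta^2)\le s\delta^2$. Hence (14) holds for small $\delta$. The exponent (4) is at least $q^*\psi(\delta^2)\ge sq^*\delta^2(1-s\delta^2/2)$. By (18), its ratio to $sR^*$ is at least $1+\delta/\sqrt{d-1}-O(\delta^2)$.

(c) The first inequality is (14), so Theorem 1 applies. For the Oracle, use Lemma 2 with $\lambda=\cos\phi\,(\beta\cos\phi+e_2\sin\phi)$. The nonzero limits are $t_1=\sin^4\phi$ and $t_2=\sin^2\phi\cos^2\phi$. Letting $\sin\phi\downarrow\delta$, its error probability is at least

$$\big(1-p^*\psi(\delta^4)-q^*\psi(\delta^2-\delta^4)\big)^ne^{-o(n)}.$$

The claim follows from

$$q^*\psi(\delta^2)-q^*\psi(\delta^2-\delta^4)=q^*e^{-s(\delta^2-\delta^4)}\psi(\delta^4)>p^*\psi(\delta^4).\quad\text{Q.E.D.}$$

The experiments of Zhou and Ryzhov (2023) use $d=5$ and $\sigma\in\{0.2,0.25\}$. With these values, part (c) applies to every $\delta\le0.14$. Indeed, in this range

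$$\psi(\delta^2)/\psi(1/5)\le13.7\,\delta^2\le2\delta\le\tau<0.29<e^{-s\delta^2}.$$

This comparison concerns the probability of error, which is a different criterion from the average accuracy plotted in those experiments.

### 4.2. Choosing the Proportions

The proportions (2) were optimized for a static design. In Theorem 2, by contrast, the exponent increases with $q$ as long as (16) holds. For $\delta^2\le1/2$, the best proportions permitted by that condition are

$$p=\frac{2\delta^2}{d-1+2\delta^2},\qquad q=\frac1{d-1+2\delta^2}.\tag{19}$$

The balanced rule then has exponent $s\delta^2/(d-1+2\delta^2)$. It needs neither $\sigma$ nor the total budget as an input. A standard two-point argument shows how little room for improvement remains.

**Proposition 2.** *There is a set of $2(d-1)$ unit vectors with the following property. For any sequential design with $\|x_m\|\le1$ and any estimator, the largest error probability as $\beta$ ranges over this set is at least $\exp(-ns\delta^2/(d-1)-C\sqrt n)$.*

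**Proof.** Let $e_1,\dots,e_d$ be orthonormal. Put $\lambda=\sqrt{1-\delta^2}\,e_1$ and $\beta_i^\pm=\lambda\pm\delta e_i$ for $i\ge2$. We index probabilities by the coefficient vector in (1).

On every path, some $i\ge2$ satisfies $S_i:=\sum_{m\le n}(e_i^\top x_m)^2\le n/(d-1)$. The angle between $\beta_i^+$ and $\beta_i^-$ is $2\arcsin\delta$, so every estimate is erroneous for at least one of them. Hence, for some $i$ and some sign, the event

$$H=\{S_i\le n/(d-1),\ \text{the estimate is erroneous for }\beta_i^\pm\}$$

has $P_\lambda(H)\ge1/(2d-2)$. We have

$$\log\frac{dP_{\beta_i^\pm}}{dP_\lambda}=\pm2s\delta M-s\delta^2S_i,\qquad M=\sum_{m\le n}(e_i^\top x_m)(y_m-\lambda^\top x_m).$$

Since $\mathbb E_\lambda M^2\le n\sigma^2$, Chebyshev's inequality shows that $H\cap\{|M|\le2\sigma\sqrt{(d-1)n}\}$ has $P_\lambda$-probability at least $1/(4d-4)$. Integrating the likelihood ratio over this event proves the claim. Q.E.D.

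Table 1 writes each exponent as $s\delta^2/K$, so that $K$ is asymptotically proportional to the budget needed for a given small error probability. To first order in $\delta$, the static optimum exceeds the bound $K=d-1$ by $2\delta\sqrt{d-1}$. Learning the allocation removes half of this excess, and switching to (19) removes the other half.

**Table 1.** Values of $K$ (smaller is better)

| Method | $K$ | $d=5,\ \delta=0.1$ | $d=2,\ \delta=0.3$ |
|---|---|---|---|
| Balanced rule, equal proportions | $d$ | 5.000 | 2.000 |
| Static optimum, $\beta$ known | $\big(\delta+\sqrt{(d-1)(1-\delta^2)}\big)^2$ | 4.368 | 1.572 |
| Balanced rule, proportions (2) | $d-1+\tau$ | 4.201 | 1.314 |
| Balanced rule, proportions (19) | $d-1+2\delta^2$ | 4.020 | 1.180 |
| Worst-case bound for all procedures | $d-1$ | 4.000 | 1.000 |

## 5. Conclusion

We obtained exact rate exponents for two fully sequential implementations of a rate-optimal allocation in linear regression. For small tolerances, both outperform every static design, even one chosen with knowledge of the coefficients. The exponent is governed by the allocation that the algorithm uses when it is wrong, and in this problem that allocation is well suited to exposing the mistake. The best proportions for a sequential rule can therefore be quite different from the static ones. When $p$ is too small for (14) or (16), our upper and lower bounds do not coincide, and the exact exponent in that range remains open.
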